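# Symbolic Abstractions From Fewer Data: PAC Bounds Governed by the Specification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symbolic abstraction of an unknown system can be learned by sampling successors of each of $n_x$ cells under each of $n_u$ inputs. Devonport, Saoud and Arcak showed that $\mu^{-1}(n_x\ln 2+\ln(n_xn_u/\delta))$ samples per cell and input give a one-step Probably Approximately Correct (PAC) guarantee with accuracy $\mu$ and confidence $1-\delta$. We obtain the same guarantee, still for merely measurable dynamics, from $O(\mu^{-1}(\min\{k,n_x\}+\ln(n_xn_u/\delta)))$ samples. Here $k$ is the number of non-terminal states of a given specification automaton. The abstraction depends on this automaton, and it meets every deadline that the model-based abstraction meets. Among procedures with these properties and a fixed budget per cell and input, the bound is worst-case optimal up to a constant factor when $\mu\le1/4$ and $\delta\le1/2$. If successor sets may also depend on the automaton state, we reduce the dependence on $k$ to $\log k$, at the price of logarithmic factors in the other parameters. For the marine vessel example of Devonport et al., the sample size falls from 23655 to 248.

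## I. Introduction

Symbolic control replaces a continuous-state system by a finite one, solves a game on the finite system, and refines the winning strategy into a controller [2]. When the dynamics are available only through a simulator, the finite system has to be learned. The cost is then dominated by the number of simulator calls; see [3] for a survey.

Devonport, Saoud and Arcak [1] gave a construction that needs only measurability of the dynamics. For every cell and input they draw $M$ states and record the cells of their successors. Their main theorem establishes a PAC approximate alternating simulation relation when

$$M\ge\frac1\mu\Big(n_x\ln2+\ln\frac{n_xn_u}{\delta}\Big).\tag{1}$$

The total number of calls is therefore quadratic in $n_x$, which is itself exponential in the state dimension. They ask for a smaller bound, and suggest using more information about the system.

In this paper we reduce the bound with no further information about the system. We use the specification instead, given as an automaton with $k$ non-terminal states. Since the complete transition relation satisfies the PAC relation without any data, we also require the abstraction to be *lossless*: it must meet the specification wherever, and as quickly as, the exact abstraction does. The contribution is threefold.

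1. For an automaton chosen independently of the data, we obtain the relation of [1] from $1.6\,\mu^{-1}(k-1+\ln(n_xn_u/\delta))$ samples per cell and input, and never need more than (1). Reach–avoid problems have $k=1$, whatever the deadline.
2. When successor sets may depend on the automaton state, $\mu^{-1}\ln(2k)$ samples suffice, up to factors polylogarithmic in $n_xn_u/(\mu\delta)$. For any specification on cell sequences of length at most $N$, this is $N/\mu$ up to such factors.
3. For lossless procedures with a fixed budget per cell and input, we prove worst-case lower bounds. For $\mu\le1/4$ and $\delta\le1/2$, they match the first result up to a constant, and show that the $\log k$ of the second is needed until it reaches order $n_x$.

The closest later works certify sets of observed successors a posteriori. Peper et al. [4] use a Good–Turing bound. Nazeri, Soudjani and Abate [5] use a test set, and transfer the certificate to closed-loop trajectories under additive noise. These certificates can be far cheaper than (1) when each cell has few successors. In the worst case, however, successor sets made only of observed cells need order $n_x/\mu$ samples (Theorem 3). Other constructions use Lipschitz constants [6], [7], or sample whole trajectories to obtain a different, trajectory-level guarantee [8].

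Our first proof applies the moment argument of Campi and Garatti [9] to the synthesis game, with a successive selection of samples in the manner of Tukey [10]. A comparable saving of a factor $n_x$ is known for discounted Markov decision processes [11].

Our second proof draws on adaptive data analysis [12], [13] and private multiplicative weights [14], whose direct use gives a dependence of order $\mu^{-3}$. To reach $\mu^{-1}$ up to logarithms, we combine Winnow updates [15] with individual privacy charging [16], [17]. Ghazi et al. [18] already combine such charging with multiplicative weights, in stages of decreasing mass, to obtain relative error for a fixed query family. Our queries are adaptive, and we prove the statement we need in full.

Section II describes abstractions and specifications. Section III contains the two constructions and the lower bounds. Section IV evaluates the bounds on two published examples.

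**Notations:** We write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{0,1,\dots\}$. For a function $w$ on a finite set and a subset $A$, we write $w(A)=\sum_{s\in A}w(s)$. Throughout, $\mu,\delta\in(0,1)$ and $\beta=\delta/(n_xn_u)$.

## II. Symbolic abstractions and specifications

### A. Preliminaries

The concrete system has state set $X\subseteq\mathbb R^n$, input set $U$ and transition map $\Delta:X\times U\to X$. Its output is its state. We fix a partition $X_d$ of $X$ into $n_x$ boxes, called *cells*, each lying within distance $\varepsilon$ of its centre. We also fix a set $U_d\subseteq U$ of $n_u$ inputs. The cell containing $x$ is $Q(x)$, and an element of $X_d\times U_d$ is called a *pair*.

A *specification automaton* consists of a set $Z$ of $k\ge1$ *pending* states, two terminal states $\mathsf{acc}$ and $\mathsf{rej}$, and a map

$$\tau:Z\times X_d\to Z\cup\{\mathsf{acc},\mathsf{rej}\}.$$

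It reads the cells visited by the system, and the objective is to reach $\mathsf{acc}$ by a deadline. We treat all initial states and all deadlines at once.

A reach–avoid problem has $k=1$: the automaton rejects on an obstacle and accepts on the target. Visiting $r$ targets in order while avoiding obstacles has $k=r$. Any specification on cell sequences of length at most $N$ is represented by its prefix tree, for which $k\le n_x^N$ if $n_x\ge2$.

### B. Symbolic models

**Definition 1.** A *symbolic model* $D$ assigns a nonempty set $D(q,u,z)\subseteq X_d$ to each $(q,u,z)\in X_d\times U_d\times Z$. It is *memoryless* if this set does not depend on $z$, in which case we write $D(q,u)$.

A memoryless model is an ordinary symbolic abstraction with state set $X_d$. A general model is an abstraction of the product of the system with the automaton. The *exact abstraction* is the memoryless model

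$$\Delta^*(q,u)=\{Q(\Delta(x,u)):x\in q\}.$$

Let $V_D(q,z)$ be the least number of steps in which a controller can force acceptance in $D$. Here $q$ is the current cell and $z$ is the automaton state after reading it. Then $V_D(q,\mathsf{acc})=0$, $V_D(q,\mathsf{rej})=\infty$, and for $z\in Z$,

$$V_D(q,z)=1+\min_{u\in U_d}\ \max_{s\in D(q,u,z)}v_D^z(s),\qquad v^z_D(s):=V_D(s,\tau(z,s)).\tag{2}$$

For $L\subseteq X_d\times Z$, define

$$W_z(L)=\{s\in X_d:\ \tau(z,s)=\mathsf{acc}\ \text{ or }\ (s,\tau(z,s))\in L\}.$$

**Proposition 1.** With the terminal values above, (2) has a unique solution with values in $\mathbb N\cup\{\infty\}$. Its finite values are at most $n_xk$. If $D\subseteq D'$ pointwise, then $V_D\le V_{D'}$.

*Proof.* A function solves (2) exactly when its sublevel sets $L^D_t=\{(q,z)\in X_d\times Z:V_D(q,z)\le t\}$ satisfy

$$L_0^D=\emptyset,\qquad L^D_{t+1}=\{(q,z):\ D(q,u,z)\subseteq W_z(L^D_t)\text{ for some }u\}.\tag{3}$$

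This recursion defines a unique increasing sequence, which is constant from $t=n_xk$ on. By induction, enlarging $D$ can only shrink its terms. ∎

## III. Main result

### A. Problem formulation and standing assumptions

As in [1], the map $\Delta(\cdot,u)$ is Borel measurable and can be evaluated, and nothing else is known about it. Each cell $q$ carries a probability density $p_q$. Let $P_{q,u}$ be the law of $Q(\Delta(x,u))$ for $x\sim p_q$.

For each pair we draw $M$ independent samples $s_1,\dots,s_M$ from $P_{q,u}$, independently across pairs. The construction of [1] is the *sampled abstraction*

$$\hat\Delta(q,u)=\{s_1,\dots,s_M\}\subseteq\Delta^*(q,u).$$

Unless stated otherwise, the automaton is chosen independently of the data. We seek the least $M$ that yields a model with the two properties defined next.

### B. Lossless PAC models and refinement

**Definition 2.** A model $D$ is *accurate* at $(q,u)$ if $P_{q,u}(D(q,u,z))\ge1-\mu$ for all $z\in Z$. A random model is *PAC* if, at each pair, it is accurate with probability at least $1-\beta$. A model is *lossless* if $V_D\le V_{\Delta^*}$.

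A PAC model is accurate at all pairs with probability at least $1-\delta$.

For a memoryless model, the PAC property is condition (iii) of [1, Definition 4] for the relation $x\in q$, with equal concrete and abstract inputs. Conditions (i) and (ii) concern only the partition, the initial states and the outputs, which we take from [1]. A memoryless PAC model therefore gives an $(\varepsilon,\delta,\mu)$-PAC approximate alternating simulation relation.

By Proposition 1, $\hat\Delta$ is lossless. Thus [1, Theorem 2] provides a lossless PAC model under (1).

The *refined controller* of $D$ runs the automaton on the observed cells and applies a minimizing input in (2).

**Proposition 2.** Let $D$ be accurate at all pairs and let $V_D(q_0,z_0)=N<\infty$, with $z_0\in Z$. Suppose that before each step the state is redrawn from the density of its cell. Then the refined controller, started at $(q_0,z_0)$, reaches $\mathsf{acc}$ within $N$ steps with probability at least $(1-\mu)^N$.

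*Proof.* Given the past, the next cell lies in $D(q,u,z)$ with probability at least $1-\mu$. Whenever it does, $V_D$ decreases by at least one. ∎

This is the product-measure guarantee of [1, Theorem 1]. Like that result, it does not describe a deterministic trajectory whose state is not redrawn.

**Remark 1.** Theorems 1 and 2 below use only that the successor cells are sampled independently. They therefore also hold for $x_{t+1}=f(x_t,u_t)+w_t$, with i.i.d. noise of bounded density $g$, where the exterior of $X$ is an extra absorbing cell on which the automaton rejects.

For such systems the argument of [5] gives a guarantee for true trajectories. Take each $p_q$ uniform, and put

$$\kappa=\sup_y\sum_{q\subseteq X}\operatorname{vol}(q)\operatorname*{ess\,sup}_{x\in q}g(x-y).$$

For $t\ge1$, given $x_0,\dots,x_{t-1}$, the state $x_t$ has a density $g(\cdot-y)$, and $z_t,u_t$ are functions of its cell. Summing over cells, the next cell falls outside $D$ with probability at most $\kappa\mu$. From a uniform start in $q_0$, the success probability is thus at least $1-\mu-(N-1)\kappa\mu$.

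### C. PAC symbolic abstraction by saturation

The first construction adds to $\hat\Delta$ every successor that is no worse than the worst one observed.

**Algorithm 1.**

1. Compute $\hat\Delta$ and solve (2) for it.
2. Return the memoryless model
$$\bar\Delta(q,u)=\Big\{s\in X_d:\ v^z_{\hat\Delta}(s)\le\max_{s'\in\hat\Delta(q,u)}v^z_{\hat\Delta}(s')\ \text{ for all }z\in Z\Big\}.$$

**Theorem 1.** Fix an automaton with $k$ pending states. The model $\bar\Delta$ is lossless, and it has the same values and minimizing inputs in (2) as $\hat\Delta$. It is PAC if (1) holds or if

$$\sum_{i=0}^{k-1}\binom Mi\mu^i(1-\mu)^{M-i}\le\frac{\delta}{n_xn_u}.\tag{4}$$

Condition (4) holds when $M\ge1.6\,\mu^{-1}(k-1+\ln(n_xn_u/\delta))$. For $k=1$ it reads $n_xn_u(1-\mu)^M\le\delta$.

*Proof.* Uniqueness in Proposition 1 gives the following fact for memoryless models $D$ and $D'$:

$$\max_{D'(q,u)}v_D^z=\max_{D(q,u)}v_D^z\ \text{ for all }q,u,z\quad\Longrightarrow\quad V_{D'}=V_D.\tag{5}$$

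With $D=\hat\Delta$ and $D'=\bar\Delta$, we get $V_{\bar\Delta}=V_{\hat\Delta}\le V_{\Delta^*}$. All maxima in (2) are unchanged, and hence so are the minimizing inputs.

Fix a pair $(q,u)$ and condition on the data of all other pairs. A union bound over subsets of $X_d$ shows that $\hat\Delta(q,u)$ has mass below $1-\mu$ with probability at most $2^{n_x}(1-\mu)^M$. Since $\bar\Delta\supseteq\hat\Delta$, condition (1) suffices.

Now assume (4), which forces $M\ge k$. To break ties, give each sample an independent uniform label $\lambda_i\in[0,1]$. The points $\omega_i=(s_i,\lambda_i)$ are i.i.d.; call their law $\Pi$. The labels are almost surely distinct. Write $Z=\{z_1,\dots,z_k\}$.

For $I\subseteq[M]$ with $|I|\ge k$, let $D_I$ be the sampled abstraction in which the fixed pair keeps only the samples indexed by $I$. Let $\prec_{I,j}$ order the points $(s,\lambda)$ lexicographically by $(v^{z_j}_{D_I}(s),\lambda)$. For $j=1,\dots,k$ in turn, select the index $i_j\in I$ whose point is $\prec_{I,j}$-largest among those not yet selected. Put

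$$\operatorname{sel}(I)=\{i_1,\dots,i_k\},\qquad C_I=\{\omega:\ \omega\prec_{I,j}\omega_{i_j}\text{ for all }j\in[k]\}.$$

We claim that for $|I|=k$,

$$\operatorname{sel}([M])=I\iff\omega_i\in C_I\text{ for all }i\in[M]\setminus I,\tag{6}$$

and that $C_{[M]}=C_I$ in this case.

Suppose first that $\operatorname{sel}([M])=I$. For each $j$, the $\prec_{[M],j}$-largest of all $M$ points is selected at step $j$ or earlier. Deleting the samples outside $I$ therefore changes no maximum in (5), so $V_{D_I}=V_{D_{[M]}}$. The orders for $I$ and $[M]$ coincide, and the selection in $I$ repeats the selection in $[M]$. Hence $C_I=C_{[M]}$, and this set contains every unselected point.

Conversely, suppose that all points indexed outside $I$ lie in $C_I$. Adding them raises no maximum of $v^{z_j}_{D_I}$, so by (5) the orders again coincide. At step $j$, each added point lies below $\omega_{i_j}$. By induction on $j$, the selection is unchanged. This proves the claim.

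Let $\rho=\Pi(C_{[k]})$, which is a function of $\omega_1,\dots,\omega_k$. Exactly one set $I$ satisfies (6), so independence and symmetry give

$$1=\binom Mk\,\mathbb E[\rho^{M-k}].$$

The same argument applies to every sample size $M\ge k$, and the law of $\rho$ does not depend on $M$. Thus $\mathbb E[\rho^j]=1/\binom{j+k}{k}$ for all $j\in\mathbb N$. These are the moments of the density $k(1-r)^{k-1}$ on $[0,1]$, and moments determine a law on $[0,1]$. Using (6) once more,

$$\Pr\big(\Pi(C_{[M]})<1-\mu\big)=\binom Mk\,\mathbb E\big[\rho^{M-k}\mathbf 1_{\{\rho<1-\mu\}}\big]=\int_0^{1-\mu}k\binom Mk r^{M-k}(1-r)^{k-1}dr.$$

The integral is the probability that the $k$th largest of $M$ independent uniform variables is below $1-\mu$. This equals the left side of (4). Since $C_{[M]}\subseteq\bar\Delta(q,u)\times[0,1]$, the model is PAC.

Finally, by the exponential Markov inequality, the left side of (4) is at most

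$$e^{k-1}(1-\mu+\mu/e)^M\le\exp\big(k-1-(1-1/e)\mu M\big).$$

The explicit bound follows from $e/(e-1)<1.6$. ∎

The sets $\bar\Delta(q,u)$ need not be computed. One may run the algorithm of [1] with the smaller sample size and use its time-optimal controller, which is a refined controller of $\bar\Delta$.

The abstraction of [1] is itself a saturation. Take one pending state for each cell $s$, which rejects on $s$ and accepts on every other cell. Then $k=n_x$ and $\bar\Delta=\hat\Delta$.

**Remark 2.** For a fixed family of $F$ automata with at most $k$ pending states each, replace $\delta$ by $\delta/F$ in (4). With probability at least $1-\delta$, all $F$ saturations are then accurate at all pairs. The automaton may therefore be picked from the family after seeing the data.

### D. PAC symbolic abstraction for large automata

When $k\ge n_x$, Theorem 1 has the same order as (1). Allowing successor sets to depend on $z$ removes this obstacle.

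**Theorem 2.** There is an absolute constant $c$ with the following property. For any automaton with $k$ pending states, Algorithm 3 below returns a lossless PAC model, in general not memoryless, provided that

$$M\ge\frac c\mu\,\Big(\ln\frac2\mu\Big)^{3/2}\,\ln\frac{2n_xn_u}{\mu\delta}\ \ln\frac{2kn_xn_u}{\mu\delta}.\tag{7}$$

Recursion (3) only asks whether the successors of a pair lie in a given set $W$. These sets depend on earlier answers, and hence on the data. We therefore answer through a randomized test that reveals little about any one sample.

Fix a pair. Write $P=P_{q,u}$, and let $\hat P$ be the empirical law of its samples. Given a bound $K$ on the number of queries, put

$$J=\Big\lceil\log_2\frac2\mu\Big\rceil,\qquad\theta=\frac\mu{24J},\qquad R=4\lceil\log_2(2n_x)\rceil,$$

$$\gamma=\frac{\beta\theta}{73},\qquad\Lambda=\ln\frac1\gamma,\qquad\sigma=\frac{\theta}{16\ln(2KJ/\gamma)}.$$

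Each cell $s$ has a counter $a(s)$, initially $0$, and weights $w_1(s),\dots,w_J(s)$, initially $\theta/n_x$. The cell has *level* $j\in[J]$ if $(j-1)R\le a(s)<jR$. It is *retired* if $a(s)=JR$.

**Algorithm 2** (test of a set $W\subseteq X_d$).

1. For each $j\in[J]$, let $A_j$ be the set of cells outside $W$ that currently have level $j$.
2. For each $j\in[J]$, draw a fresh $\xi$ with distribution function $1/(1+e^{-x})$. Put $y=\hat P(A_j)+\sigma\xi$ and make one *comparison*:
   - *Light case*, $w_j(A_j)\le\theta$. If $y>5\theta$, flag $A_j$ and double $w_j$ on $A_j$.
   - *Heavy case*, $w_j(A_j)>\theta$. If $y<\theta/16$, halve $w_j$ on $A_j$. Otherwise flag $A_j$.

   A doubling or halving is an *update*. After an update, increase $a$ by one on $A_j$.
3. Accept $W$ if no set was flagged or if $\hat P(W)=1$. Otherwise reject it.

Counters and weights are kept from one query to the next.

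**Proposition 3.** Let $M\ge21\sqrt J\,\Lambda/\sigma$. Suppose that at most $K$ sets are submitted, each a function of the earlier answers and of randomness independent of this test and its samples. Then, with probability at least $1-\beta$, every accepted set $W$ satisfies $P(W)\ge1-\mu$.

*Proof.* Condition on the outside randomness, and pad the queries to exactly $K$. Let $G$ be the event that all $KJ$ noise terms satisfy $|\sigma\xi|<\theta/16$. Since $\Pr(|\xi|\ge x)\le2e^{-x}$, we have $\Pr(G^c)\le\gamma$.

On $G$, a query with $\hat P(W)=1$ raises no flag, so the second acceptance clause is redundant. We may therefore delete that clause, provided that we count $G^c$ as a failure. The list $T\in\{0,1\}^{KJ}$ recording which comparisons caused an update then determines all queries, counters, weights and answers.

*Step 1: changing one sample.* Consider two data sets that differ in one entry, equal to $s$ in the first and $s'$ in the second. We show that for every set $E$ of lists,

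$$\Pr\nolimits_1(T\in E)\le2\Pr\nolimits_2(T\in E)+\gamma.\tag{8}$$

Put $\alpha=3\Lambda\ge1$ and $\eta=1/(7\sqrt J)$. Fix the entries of $T$ before some comparison, and let $A$ be the set compared. Let $b$ be the next entry and let $h$ be the probability of $b=1$ under the first data set.

The noise is logistic, so the log-odds of $b=1$ under the first data set exceed those under the second by some $d$ with $|d|\le1/(\sigma M)\le\eta/\alpha$. Moreover, $d=0$ unless $A$ meets $\{s,s'\}$. The likelihood ratio of $b$ is $\ell=e^{db}(1-h+he^{-d})$. Hence

$$\begin{aligned}\mathbb E_1\big[\ell^\alpha e^{-4\eta^2b}\big]&=\big(1+h(e^{-d}-1)\big)^\alpha\big(1+h(e^{\alpha d-4\eta^2}-1)\big)\\&\le\exp\Big(h\big[\alpha(e^{-d}-1)+e^{\alpha d-4\eta^2}-1\big]\Big).\end{aligned}$$

We have $e^x\le1+x+\frac34x^2$ on $[-1,1]$, as well as $\alpha d^2\le\eta^2$ and $|\alpha d-4\eta^2|\le2\eta$. The square bracket in the exponent is thus at most $\frac34\eta^2-4\eta^2+3\eta^2\le0$, and the expectation is at most $1$.

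Let $\mathcal L$ be the likelihood ratio of the whole list, and let $n'$ count the updates on sets meeting $\{s,s'\}$. Successive conditioning gives $\mathbb E_1[\mathcal L^\alpha e^{-4\eta^2n'}]\le1$. The counters force $n'\le2JR$. Also $R\le6\ln(4n_x)\le6\Lambda$. Therefore

$$\mathbb E_1[\mathcal L^\alpha]\le e^{8R/49}\le e^\Lambda,\qquad\Pr\nolimits_1(\mathcal L>2)\le8^{-\Lambda}e^\Lambda\le\gamma,$$

which proves (8).

*Step 2: the comparisons are correct for $P$.* Let the samples be random again. Let an event $E$ and a set $A\subseteq X_d$ both be determined by $T$.

Replace $s_i$ by an independent copy. The resulting list has the law of $T$ and is independent of $s_i$. Conditionally on both data sets, apply (8) in both directions to the set of lists for which $E$ holds and $s_i\in A$. Taking expectations and averaging over $i$ gives

$$\mathbb E\big[\mathbf 1_E(\hat P(A)-2P(A))\big]\le\gamma,\qquad\mathbb E\big[\mathbf 1_E(P(A)-2\hat P(A))\big]\le\gamma.\tag{9}$$

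Call a comparison on a set $A$ *wrong* in the following cases:

- (i) it is light, causes an update, and $P(A)<2\theta$;
- (ii) it is light, causes no update, and $P(A)>11\theta$;
- (iii) it is heavy, causes an update, and $P(A)>\theta/3$.

On $G$, these cases imply $\hat P(A)>5\theta-\theta/16$, $\hat P(A)<5\theta+\theta/16$ and $\hat P(A)<\theta/8$, respectively. So case (i) gives $\hat P(A)-2P(A)\ge\theta/12$, and cases (ii) and (iii) give $P(A)-2\hat P(A)\ge\theta/12$.

Let $E_1$ be the event that case (i) occurs, and $E_2$ the event that (ii) or (iii) occurs. For each, let $A$ be the set of the first such comparison. These events and sets are determined by $T$, because $P$ is fixed. Both differences in (9) are always at least $-2$, so

$$\frac\theta{12}\Pr(E_r\cap G)-2\gamma\le\gamma,\qquad r=1,2.$$

Thus $G$ holds and no comparison is wrong, except with probability at most $\gamma+72\gamma/\theta\le\beta$. We work on this event from now on.

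*Step 3: the retired cells have small mass.* For $j\in[J]$, define

$$\Phi_j=\sum_sP(s)\log_2\frac{n_xw_j(s)}\theta-w_j(X_d).$$

Initially $\Phi_j=-\theta$. A doubling on $A$ increases it by $P(A)-w_j(A)\ge P(A)/2$, since (i) does not occur. A halving increases it by $w_j(A)/2-P(A)\ge P(A)/2$, since (iii) does not occur.

Let $r_j$ be the $P$-mass of the cells whose final counter is at least $jR$, so that $r_0=1$. Each such cell took part in $R$ updates of $w_j$. The total increase of $\Phi_j$ is therefore at least $Rr_j/2$.

On the other hand, no weight ever exceeds $2\theta$, and $w_j$ is unchanged on cells that never reach level $j$. The final value of $\Phi_j$ is thus at most $r_{j-1}\log_2(2n_x)$. Hence

$$\frac{Rr_j}2\le r_{j-1}\log_2(2n_x)+\theta,\qquad\text{so}\qquad r_j\le\frac{r_{j-1}+\theta}2.$$

The retired cells have mass $r_J\le2^{-J}+\theta\le\mu/2+\theta$.

If $W$ is accepted, no $A_j$ is flagged. Since (ii) and (iii) do not occur, each $A_j$ has mass at most $11\theta$. Therefore $P(X_d\setminus W)\le11J\theta+\mu/2+\theta\le\mu$. ∎

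**Algorithm 3.**

1. Give each pair its own independent test, with $K=n_xk^2$. Set $D(q,u,z)=X_d$ for all triples, declare them all open, and put $L_0=\emptyset$.
2. For $t=0,\dots,n_xk-1$:
   - For each open triple $(q,u,z)$ with $W_z(L_t)\ne\emptyset$, submit $W_z(L_t)$ to the test of $(q,u)$. If it is accepted, set $D(q,u,z)=W_z(L_t)$ and close the triple.
   - Let $L_{t+1}$ be the set of $(q,z)$ for which some triple $(q,u,z)$ is closed.
3. Return $D$.

*Proof of Theorem 2.* We first show by induction that $L_t^{\Delta^*}\subseteq L_t\subseteq L^D_t$ for $t\le n_xk$. This is clear for $t=0$.

If $(q,z)\in L^{\Delta^*}_{t+1}$, then $\Delta^*(q,u)\subseteq W_z(L_t)$ for some $u$. This set contains every sample of the pair, so the triple is closed in round $t$ or earlier. Thus $(q,z)\in L_{t+1}$.

If $(q,z)\in L_{t+1}$, then $D(q,u,z)=W_z(L_{t'})\subseteq W_z(L^D_t)$ for some $u$ and some $t'\le t$. Thus $(q,z)\in L^D_{t+1}$. By Proposition 1, $D$ is lossless.

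Now fix a pair. Its test receives at most $K$ queries. Each is a function of its earlier answers and of the samples and noise of the other pairs. The hypothesis of Proposition 3 reads

$$M\ge8064\,\mu^{-1}J^{3/2}\,\Lambda\,\ln(2KJ/\gamma).$$

Since $J\le2/\mu$ and $n_x\le1/\beta$, this follows from (7) for a suitable absolute constant $c$. Every $D(q,u,z)$ is either $X_d$ or an accepted set, so $D$ is PAC. ∎

For a specification on sequences of length at most $N$, we have $\ln k\le N\ln n_x$. The bound (7) is then linear in $N$ and polylogarithmic in $n_x$. Its constant is large, so Theorem 1 is the useful result for small automata.

### E. Lower bounds

A *procedure with budget $M$* knows the partition, the densities and the automaton. For each pair $(q,u)$, it evaluates $\Delta(\cdot,u)$ at no more than $M$ points of $q$, which it may choose adaptively and at random. It is *valid* if, for every measurable $\Delta$, its output is almost surely lossless and is accurate at all pairs with probability at least $1-\delta$.

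**Theorem 3.** Let $n_x\ge3$.

(a) For the problem of reaching one given cell, which has $k=1$, every valid procedure satisfies

$$(n_x-1)\,n_u\,(1-\mu)^M\le\ln\frac1{1-\delta}.$$

(b) Let $\mu\le1/4$, $\delta\le1/2$ and $1\le d\le n_x-2$. There is an automaton with $d$ pending states for which every valid procedure with memoryless output has $M>d/(32\mu)$. There is an automaton with $2^d-1$ pending states for which every valid procedure has $M>d/(32\mu)$.

*Proof.* Fix a point in each cell, and split each cell $q$ into $m\ge M$ measurable pieces of equal $p_q$-mass. We use random systems of the following form. At certain pairs, each piece is mapped to the fixed point of an independently drawn cell. Elsewhere, $\Delta(x,u)=x$. Three facts are used.

- The destinations discovered at a pair can be generated as an initial segment of a list of $M$ independent draws, with independent lists for different pairs.
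- As $m\to\infty$, $P_{q,u}$ converges in probability to the law of the draws.
- For fixed $m$ there are finitely many systems of this form. Hence, almost surely, the output is lossless for every one of them that agrees with the evaluations made.

(a) Let $o$ be the target and let $\nu\in(\mu,1)$. At each pair $(q,u)$ with $q\ne o$, a piece goes to $q$ with probability $\nu$ and to $o$ otherwise. With probability

$$\pi=1-\big(1-(1-\nu)^M\big)^{(n_x-1)n_u},$$

the list of some such pair $(q,u)$ contains only $o$. The evaluations then agree with a system in which all of $q$ goes to $o$ under $u$. Losslessness for that system gives $V_D(q,z)=1$, so $D(q,u',z)=\{o\}$ for some $u'$.

With probability tending to one as $m\to\infty$, every pair with $q\ne o$ gives $o$ mass less than $1-\mu$. The output is then inaccurate. Validity forces $\pi\le\delta$, and hence $(n_x-1)n_u(1-\nu)^M\le-\ln(1-\delta)$. Let $\nu\downarrow\mu$.

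(b) Choose two cells $q_0$ and $o$, a set $C$ of $d$ other cells, and an input $u_0$. Only the pair $(q_0,u_0)$ is random. A piece goes to each cell of $C$ with probability $4\mu/d$, and to $o$ otherwise.

For nonempty $B\subseteq C$, let the pending state $z_B$ reject on $B\cup\{q_0\}$ and accept on every other cell. The first automaton uses the singletons $B$, and the second uses all nonempty $B$.

Suppose that $M\le d/(32\mu)$. The expected number of cells of $C$ that are observed as destinations of $(q_0,u_0)$ is at most $4\mu M\le d/8$. By Markov's inequality, with probability at least $3/4$, the set $B_0$ of the remaining cells of $C$ has more than $d/2$ elements. With probability tending to one, every cell of $C$ has mass greater than $2\mu/d$. On both events, $P_{q_0,u_0}(B_0)>\mu$.

Redirect to $o$ all pieces that go to $B_0$. This system agrees with the evaluations made. Losslessness for it gives $V_D(q_0,z_B)=1$ for every pending state $z_B$ with $B\subseteq B_0$. So some $D(q_0,u,z_B)$ avoids $B\cup\{q_0\}$.

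If $D$ is accurate at all pairs, this input must be $u_0$, because the other inputs keep the state in $q_0$. For the first automaton and a memoryless output, $D(q_0,u_0)$ then avoids every cell of $B_0$. For the second automaton, $D(q_0,u_0,z_{B_0})$ avoids $B_0$. Both conclusions contradict accuracy. The failure probability is thus at least $3/4-o(1)$, which exceeds $\delta$ for large $m$. ∎

Unused pending states can always be added to an automaton. So for $n_x\ge3$, $\mu\le1/4$ and $\delta\le1/2$, Theorems 1 and 3 determine the least valid budget for memoryless models. In the worst case over automata with $k$ pending states, it is

$$\Theta\Big(\frac1\mu\Big(\min\{k,n_x\}+\ln\frac{n_xn_u}\delta\Big)\Big).$$

For general models, the same lower bound holds with $\log_2(k+1)$ in place of $k$.

For $k=1$ and $\delta\le1/2$, the thresholds on $M$ in (4) and in part (a) differ by

$$\frac{\ln\big(\frac{n_x}{n_x-1}\cdot\frac{-\ln(1-\delta)}{\delta}\big)}{-\ln(1-\mu)}\le\frac1\mu\Big(\frac1{n_x-1}+\delta\Big).$$

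Theorem 1 is then optimal to within one sample whenever $\mu\ge\delta+1/(n_x-1)$.

Finally, a memoryless model made only of observed successors is lossless for every automaton. By part (b), it needs order $n_x/\mu$ samples in the worst case. No sharper analysis of $\hat\Delta$ alone could remove the term $n_x$ from (1).

## IV. Numerical example

The figures below evaluate our bounds at published parameters. No new simulations were run.

The marine vessel problem of [1] is a reach–avoid problem with a deadline. It has $n_x=3375$, $n_u=64$, $\mu=0.1$ and $\delta=10^{-6}$.

| Specification | Bound | Samples per pair |
|---|---|---|
| Any | (1) | 23655 |
| The reach–avoid problem of [1] | (4), $k=1$ | 248 |
| Two targets in order, with obstacles | (4), $k=2$ | 281 |
| Three targets in order, with obstacles | (4), $k=3$ | 309 |
| All choices of one box target and two box obstacles | Remark 2 | 657 |

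The last row uses $F=120^9$, since the $15\times15\times15$ grid contains $120^3$ boxes.

For the original problem, the number of simulator calls falls from about $5.1\times10^9$ to $5.4\times10^7$. Moreover,

$$3374\cdot64\cdot0.9^{247}>1.07\times10^{-6}.$$

By Theorem 3(a), 248 is exactly the least budget that is valid for each reach–avoid problem with these parameters.

The Dubins vehicle of [5] has $750001$ cells, $10$ inputs and $\delta=10^{-3}$. That work uses $200000$ training and $200000$ test samples per pair, and certifies the accuracy $2.74\times10^{-4}$ a posteriori. By Theorem 1 and Remark 1, $83000$ samples per pair guarantee this accuracy in advance for the saturated abstraction.

The controller in that example is the time-optimal controller of the abstraction sampled from the training data. Theorem 1 therefore certifies an abstraction for the same controller at $\mu=1.14\times10^{-4}$, without using the test data.

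## V. Conclusion

For measurable black-box systems and a given specification automaton, we have replaced the number of cells in the PAC bound of [1] by the number of pending automaton states. The resulting bound is worst-case optimal up to a constant for lossless memoryless abstractions with a fixed budget per pair, when $\mu\le1/4$ and $\delta\le1/2$. When successor sets may depend on the automaton state, the dependence on its size becomes logarithmic.

Two questions remain open. The first is which of the additional logarithmic factors in (7) are necessary. The second is whether comparable sample sizes can certify the true closed-loop trajectories of noise-free systems, where the smoothing used in Remark 1 is unavailable.

## References

[1] A. Devonport, A. Saoud, and M. Arcak, "Symbolic abstractions from data: A PAC learning approach," *IEEE CDC*, 2021. arXiv:2104.13901.

[2] P. Tabuada, *Verification and Control of Hybrid Systems: A Symbolic Approach*. Springer, 2009.

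[3] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908, 2026.

[4] J. Peper, K. Kapadia, J. Gast, E. Howes, and I. Ruchkin, "A pragmatic guide to building conservative discrete abstractions of cyber-physical systems," arXiv:2608.10254, 2026.

[5] M. Nazeri, S. Soudjani, and A. Abate, "Data-driven reachability with closed-loop PAC guarantees," arXiv:2612.35190, 2026.

[6] M. Kazemi, R. Majumdar, M. Salamati, S. Soudjani, and B. Wooding, "Data-driven abstraction-based control synthesis," arXiv:2206.08069, 2022.

[7] A. Lavaei and E. Frazzoli, "Data-driven synthesis of symbolic abstractions with guaranteed confidence," arXiv:2206.09397, 2022.

[8] R. Coppola, A. Peruffo, and M. Mazo Jr., "Data-driven abstractions for control systems via random exploration," arXiv:2402.10668, 2024.

[9] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, 2008.

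[10] J. W. Tukey, "Non-parametric estimation II. Statistically equivalent blocks and tolerance regions: the continuous case," *Ann. Math. Statist.*, vol. 18, 1947.

[11] A. Agarwal, S. Kakade, and L. F. Yang, "Model-based reinforcement learning with a generative model is minimax optimal," *COLT*, 2020.

[12] C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth, "Preserving statistical validity in adaptive data analysis," *STOC*, 2015.

[13] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer, and J. Ullman, "Algorithmic stability for adaptive data analysis," *STOC*, 2016.

[14] M. Hardt and G. N. Rothblum, "A multiplicative weights mechanism for privacy-preserving data analysis," *FOCS*, 2010.

[15] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[16] H. Kaplan, Y. Mansour, and U. Stemmer, "The sparse vector technique, revisited," *COLT*, 2021. arXiv:2010.00917.

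[17] E. Cohen and X. Lyu, "The target-charging technique for privacy accounting across interactive computations," arXiv:2302.11044, 2023.

[18] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi, and S. Sachdeva, "PREM: Privately answering statistical queries with relative error," arXiv:2502.14809, 2025.
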